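\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximal Skewness in the Quartic SYK Model\\ and Spin(7) Droplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fluctuation parameter $h_3^3=\tr H^3$ of the quartic SYK model,
which controls the leading odd multi-trace correlators. We ask how large it can
be, and what a realization looks like when it is large. We prove that every
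homogeneous quartic Majorana Hamiltonian, on any number $N$ of fermions, obeys
$|\tr H^3|\le \frac{12}{\sqrt{14}}(\tr H^2)^{3/2}$, with the trace normalized.
Equality holds only for multiples of the Fidkowski--Kitaev interaction, which
involves eight fermions and whose couplings are the Cayley four-form. The bound
is stable uniformly in $N$. For Gaussian couplings we deduce the leading
logarithmic tail of $\tr H^3$ at all scales beyond its typical fluctuations. The
tail has a first order transition at $\tr H^3\simeq 24\cdot14^{1/4}N^{-3/2}$.
Below this value it is Gaussian. Above it, the conditioned realization contains
a single Fidkowski--Kitaev droplet that carries more than half of $\tr H^3$. We
also find the density of states conditioned on a third moment of order one, and
the number of traces at which the Gaussian approximation to
$\langle(\tr H^3)^V\rangle$ fails at exponential order.
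\end{abstract}

\section{Introduction}

The spectrum of the Sachdev-Ye-Kitaev (SYK) model has global fluctuations that
are only polynomially small in the number of fermions \cite{Cotler,JV}. Berkooz,
Brukner, Narovlansky and Raz \cite{BBNR} organized them in terms of
\emph{fluctuation parameters}, the $O(N)$ invariant polynomials in the couplings.
The first parameter, $h_2$, rescales the spectrum, and its distribution is
elementary. The second, $h_3$, makes the spectrum asymmetric. In \cite{BBNR} its
variance is computed, its effect is represented by adding to the Hamiltonian the
normal ordered square $:\!O^2\!:$ of a light operator, and the joint distribution
$P(h_2,h_3)$ is written as a constrained integral over all the couplings.

In this paper we determine how far the support of $P(h_2,h_3)$ extends in the
quartic model, and which realizations populate the tail of $h_3$. The effective
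description suggests an answer. One might expect the light operator to become an
actual term of the Hamiltonian, with $O$ a fermion bilinear spread over many
sites. Such a term has skewness approaching $2\sqrt2\approx2.83$.

This expectation is wrong. The largest possible skewness is
$12/\sqrt{14}\approx3.21$, for every $N\ge8$, and it is reached on exactly eight
fermions. The extremal Hamiltonian is the $\mathrm{Spin}(7)$ invariant
interaction with which Fidkowski and Kitaev \cite{FK} reduced the classification
of Majorana chains from $\mathbb Z$ to $\mathbb Z_8$. As a result, a sufficiently
skewed SYK realization contains a copy of this interaction.

\subsection{Definition of the model, and some known results}

Take an even number $N$ of Majorana fermions, $\{\psi_a,\psi_b\}=2\delta_{ab}$,
and normalize $\tr 1=1$. For $I=\{a<b<c<d\}$ let
$\Psi_I=\psi_a\psi_b\psi_c\psi_d$. For any real couplings $J$ we put
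\begin{equation}
 H_J=-\sum_{|I|=4}J_I\Psi_I,\qquad |J|^2=\sum_I J_I^2=\tr H_J^2,\qquad
 T(J)=\tr H_J^3 .
\end{equation}
The \emph{skewness} of $H_J$ is $T(J)/|J|^3$. In the SYK model the $J_I$ are
independent standard Gaussians and $H=\sqrt\epsilon\,H_J$, with
$\epsilon=\binom N4^{-1}$. The first two fluctuation parameters are
\begin{equation}
 h_2^2=\tr H^2=\epsilon|J|^2,\qquad h_3^3=\tr H^3=\epsilon^{3/2}T(J).
\end{equation}
The polynomial $T$ is a sum of $15\binom N6$ distinct multilinear monomials
$\pm6J_{I_1}J_{I_2}J_{I_1\oplus I_2}$, with $|I_1\cap I_2|=2$ and $\oplus$ the
symmetric difference. Its law is therefore symmetric, with variance
\begin{equation}
 \sigma^2=540\binom N6=\Big(\frac34+o(1)\Big)N^6 ,
\end{equation}
in agreement with the double trace moment $M_c(3,3)$ of \cite{BBNR}.

We briefly review the related results. The density of states of $H$ converges
almost surely to the standard Gaussian \cite{FTW1}. Feng, Tian and Wei
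\cite{FTW3} proved a large deviation principle for it in the quadratic model, and
concentration at speed $1/\epsilon$ in the interacting models. Observables of a
single typical realization were recently expanded in polynomials of the couplings
by Swingle \cite{Swingle}.

That the skewness is bounded independently of $N$ follows from fermionic
hypercontractivity \cite{CL}, which gives the constant $64$. Yang's bound on
two-body density matrices \cite{Yang} improves this to $6\sqrt2$. We have not
found the sharp constant in the literature. The Cayley form \cite{HL} is known to
be extremal for a different problem, the ratio of the norm to the comass of a
four-form on $\R^8$ \cite{BKSW}. Cubic inequalities for operators on two-forms
have been studied for Weyl tensors \cite{Huisken}, and the corresponding
commutative algebras and their idempotents in \cite{Fox}.

On the probabilistic side, the tails of a Gaussian chaos are known up to
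unspecified constants \cite{Latala}. Large deviations of traces of Gaussian
Wigner matrices are caused by a single outlying eigenvalue \cite{Augeri}.
Transitions from a Gaussian regime to a condensed one have been found for linear
statistics of such matrices \cite{VMS}, and for other Gaussian functionals
\cite{Smith}, and the form of the variational problem \eqref{eq:tail} below is
familiar from that setting. What is new here is the identity of the condensate,
and with it all of the constants.

\section{Framework and Main Results}

We regard $J$ as a four-form on $\R^N$, extend $J_{abcd}$ antisymmetrically, and
let $O(N)$ act by rotating the fermions. The couplings also define a symmetric
\emph{coupling matrix} $M_J$, acting on two-forms:
\begin{equation}
 (M_J)_{ab,cd}=J_{abcd},\qquad \ip{\omega}{M_J\eta}=\ip{J}{\omega\wedge\eta}.
\end{equation}
Let $\xi_j=e_{2j-1}\wedge e_{2j}$ and $z_j=e_{2j-1}+ie_{2j}$. A \emph{Cayley
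form} is any $O(N)$ rotation of
\begin{equation}\label{eq:cayley}
 \Phi=\sum_{1\le i<j\le4}\xi_i\wedge\xi_j
 +\operatorname{Re}\,(z_1\wedge z_2\wedge z_3\wedge z_4).
\end{equation}
With $Z_j=i\psi_{2j-1}\psi_{2j}$ and $c_j=(\psi_{2j-1}+i\psi_{2j})/2$ we have
\begin{equation}
 H_\Phi=\sum_{i<j\le4}Z_iZ_j-8\,(c_1c_2c_3c_4+\text{h.c.}).
\end{equation}
On the sixteen states of these eight fermions, $H_\Phi$ has the eigenvalue $14$
once and $-2$ seven times in the even sector, and it vanishes in the odd sector.
Up to sign and a rotation it is the interaction of \cite{FK}. We read off
\begin{equation}
 |\Phi|^2=14,\qquad T(\Phi)=168,\qquad
 \kappa\equiv\frac{T(\Phi)}{|\Phi|^3}=\frac{12}{\sqrt{14}} .
\end{equation}
On two-forms of $\R^8$, the matrix $M_\Phi$ has the eigenvalue $3$ with
multiplicity $7$ and $-1$ with multiplicity $21$ \cite{Joyce}.

For comparison, the square of a bilinear spread evenly over $n$ planes gives
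$\sum_{i<j\le n}Z_iZ_j$. Its skewness is $2\sqrt2\,(n-2)/\sqrt{n(n-1)}$, and its
coupling matrix has a single large eigenvalue.

Our main result is deterministic. Denote by $\mathcal C$ the set of Cayley forms
divided by $\sqrt{14}$, so that they have unit norm.

\begin{theorem}\label{thm:main}
For every $N$ and all real quartic couplings $J$,
\begin{equation}\label{eq:main}
 |\tr H_J^3|\le\frac{12}{\sqrt{14}}\,(\tr H_J^2)^{3/2}.
\end{equation}
For $J\neq0$, equality holds if and only if $N\ge8$ and $J$ is a multiple of a
Cayley form. Moreover, there is a constant $c>0$, independent of $N\ge8$, such
that
\begin{equation}\label{eq:stab}
 \kappa-T(U)\ge c\,\dist(U,\mathcal C)^2\qquad\text{whenever } |U|=1 .
\end{equation}
\end{theorem}

Thus for every $N\ge8$ the support of $P(h_2,h_3)$ is exactly the wedge
$|h_3|\le(72/7)^{1/6}h_2$.

Now let the couplings be Gaussian. A large value of $T$ can be produced by many
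small correlated shifts of the couplings, or by one large droplet. The next
theorem says that the best combination of these two mechanisms is optimal. Define
\begin{equation}
 t_c=(2\kappa)^{-1/2}N^{9/2},\qquad\text{so that}\qquad
 \epsilon^{3/2}t_c\sim24\cdot14^{1/4}N^{-3/2}.
\end{equation}
Here and below $\sim$ means that the ratio tends to $1$ as $N\to\infty$.

\begin{theorem}\label{thm:tail}
Let the $J_I$ be independent standard Gaussians, and let $t=t_N$ satisfy
$t/N^3\to\infty$. Then
\begin{equation}\label{eq:tail}
 -\log\Prob(T\ge t)\sim\min_{0\le x\le1}
 \left[\frac{(1-x)^2t^2}{2\sigma^2}
 +\frac12\Big(\frac{xt}{\kappa}\Big)^{2/3}\right].
\end{equation}
Suppose in addition that $t/t_c\to\ell\in[0,\infty]$ with $\ell\neq1$. The
minimizer then tends to $x_*$, where $x_*=0$ if $\ell<1$, and $x_*$ is the root
in $(\frac12,1]$ of $16x(1-x)^3=\ell^{-4}$ if $\ell>1$. Conditionally on
$T\ge t$,
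\begin{equation}\label{eq:droplet}
 t^{-1/3}\min_{\Phi'\ \mathrm{Cayley}}
 \Big\|M_J-\Big(\frac{x_*t}{168}\Big)^{1/3}M_{\Phi'}\Big\|_{\mathrm{op}}
 \longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{theorem}

The number $x_*$ is the fraction of $\tr H^3$ carried by the droplet, and it
jumps from $0$ to $\frac12$ at the transition. Above the transition the coupling
matrix has exactly $28$ eigenvalues of order $t^{1/3}$, seven positive and
twenty-one negative, in the ratio $3:-1$. A condensate of $:\!O^2\!:$ would have
produced one.

When $\tr H^3$ is of order one, the droplet is visible in the density of states.

\begin{corollary}\label{cor:dos}
Fix $y>0$ and put $d=(y/168)^{1/3}$. In the Gaussian quartic model,
\begin{equation}
 \epsilon\log\Prob(\tr H^3\ge y)\longrightarrow
 -\frac12\Big(\frac{7y^2}{72}\Big)^{1/3}.
\end{equation}
Conditionally on $\tr H^3\ge y$, the density of states converges weakly, in
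probability, to
\begin{equation}
 \tfrac1{16}\,\rho_0(E-14d)+\tfrac7{16}\,\rho_0(E+2d)+\tfrac12\,\rho_0(E),
 \qquad \rho_0(E)=\frac{e^{-E^2/2}}{\sqrt{2\pi}} .
\end{equation}
\end{corollary}

Finally, the droplet determines the correlator of many odd traces. Pairing the
$V$ traces in $\langle(\tr H^3)^V\rangle$ gives $(V-1)!!\,M_c(3,3)^{V/2}$, where
$M_c(3,3)=\epsilon^3\sigma^2$.

\begin{corollary}\label{cor:moments}
In the Gaussian quartic model, let $V=V_N\to\infty$ be even, with
$V/N^3\to v\in[0,\infty)$. Then
\begin{equation}\label{eq:moments}
 \left[\frac{\langle(\tr H^3)^V\rangle}{(V-1)!!\,M_c(3,3)^{V/2}}\right]^{1/V}
 \longrightarrow\ \max_{\alpha,a\ge0}
 \Big(\alpha+\frac{2\kappa v}{\sqrt3}\,a^3\Big)e^{(1-\alpha^2-a^2)/2}.
\end{equation}
The limit equals $1$ for $v\le v_c$ and exceeds $1$ for $v>v_c$. Here
$v_c=\big(6\kappa\sqrt{x_0(1-x_0)}\big)^{-1}\approx0.129$, and
$x_0\approx0.797$ is the nonzero root of $1-x=e^{-2x}$.
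\end{corollary}

\subsection{The outline of the paper}

In section \ref{sec:forms} we write the saddle point equation for the skewness
and derive three consequences of it. In section \ref{sec:dominance} we prove
Theorem \ref{thm:main}. The argument splits according to whether the coupling
matrix of a saddle has an eigenvalue at least as large as that of the Cayley
form. It is elementary, and uses no computer calculation. In section
\ref{sec:tail} we prove Theorem \ref{thm:tail} and the two corollaries. We close
in section \ref{sec:discussion} with the questions left open.

\section{The Saddle Point Equation}\label{sec:forms}

\subsection{A product on four-forms}

Let $\Lambda^k=\Lambda^k\R^N$, with the basis $e_I$ orthonormal, and let $\Tr$ be
the ordinary trace of a matrix. A triple of index sets contributes to $\tr H_J^3$
only if it is of the form $P\cup Q$, $Q\cup K$, $K\cup P$, for three disjoint
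pairs $P,Q,K$. The corresponding bilinears commute and square to $-1$. Hence
\begin{equation}
 \Tr M_J^2=6|J|^2,\qquad \Tr M_J^3=T(J).
\end{equation}
The trilinear form $\Tr M_UM_{U'}M_{U''}$ is symmetric, and we define a
commutative product on $\Lambda^4$ by
$\ip{U\circ U'}{U''}=\Tr M_UM_{U'}M_{U''}$. Then $\nabla T(J)=3J\circ J$. With
$\|U\|_*=\|M_U\|_{\mathrm{op}}\le\sqrt6\,|U|$ we have
\begin{equation}\label{eq:prod}
 |U\circ U'|\le6\,\|U\|_*\,|U'| .
\end{equation}

By adding fermions that do not appear in $J$, we may assume $N\ge8$. A critical
point $U$ of $T$ on the unit sphere obeys $U\circ U=T(U)U$. If $T(U)>0$, then
$J=12U/T(U)$ solves
\begin{equation}\label{eq:saddle}
 J\circ J=12J,\qquad\text{with}\qquad s\equiv|J|^2=\frac{144}{T(U)^2}.
\end{equation}
We call a nonzero solution of $J\circ J=12J$ a \emph{saddle}. Since $T$ is odd
and attains its maximum on the sphere, \eqref{eq:main} and its equality case
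follow from this claim: \emph{every saddle with $s\le14$ is a Cayley form.}

\subsection{Three consequences}

Fix a saddle $J$, and write $M=M_J$ and $S=M^2$. Thus
$S_{ab,cd}=\frac12\sum_{e,f}J_{abef}J_{cdef}$. In components, \eqref{eq:saddle}
reads
\begin{equation}\label{eq:comp}
 S_{ab,cd}+S_{ac,db}+S_{ad,bc}=6J_{abcd},
\end{equation}
and it implies $\Tr M^3=12s$. We will need the quantities
\begin{equation}
 R_{ab}=\frac16\sum_{c,d,e}J_{acde}J_{bcde},\qquad
 g_{abc}=\sum_dJ_{abcd}^2,\qquad G=\sum_{a<b<c}g_{abc}^2 .
\end{equation}
The matrix $R$ is positive semidefinite, and $\Tr R=4s$. Its entry $R_{aa}\le s$
is the total weight $\sum_{I\ni a}J_I^2$ of the terms containing $\psi_a$. For a
Cayley form, $R$ is $7$ times a projector of rank $8$, and in the basis
\eqref{eq:cayley} we have $G=56$.

For an $N\times N$ matrix $A$, let $D_A$ be its action on forms as a derivation.
We identify two-forms with antisymmetric matrices.

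\begin{lemma}\label{lem:ids}
A saddle satisfies the following, in any orthonormal basis.
\begin{enumerate}
\item[(a)] $\sum_c(M^2)_{ac,bc}=3R_{ab}$ and $\sum_c(M^3)_{ac,bc}=6R_{ab}$.
\item[(b)] For every two-form $\omega$,
\begin{equation}\label{eq:rot}
 |D_\omega J|^2-\ip{J}{D_{\omega^T\omega}J}=\ip{\omega}{(12M-2M^2)\omega}.
\end{equation}
As operators on $\Lambda^2$,
\begin{equation}\label{eq:lower}
 D_R+16M+2\ge0 .
\end{equation}
\item[(c)] $3G\le\Tr M^4-72s+\frac32\Tr R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity is the definition of $R$. For the second, write the left
side as $\frac12\sum_{c,d,e}S_{ac,de}J_{bcde}$. The factor $J_{bcde}$ is cyclic
in $c,d,e$, so by \eqref{eq:comp} we may replace $S_{ac,de}$ by $2J_{acde}$.

(b) The form $D_\omega J$ is a sum of four terms, one for each index of $J$. In
its squared norm, the diagonal terms give
\[
 \Tr(\omega^T\omega R)=\ip{J}{D_{\omega^T\omega}J}=\ip{\omega}{D_R\,\omega},
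\]
and the cross terms give $X=\sum\omega_{ab}\omega_{cd}S_{ac,db}$. Contracting
\eqref{eq:comp} with $\omega_{ab}\omega_{cd}$ gives
$4\ip\omega{S\omega}+2X=24\ip\omega{M\omega}$, which is \eqref{eq:rot}. In
particular $D_R+12M-2M^2\ge0$. Adding $2(M+1)^2$ gives \eqref{eq:lower}.

(c) Consider the tensor $\gamma_{abc,def}=\sum_xJ_{abcx}J_{defx}$, with the norm
given by summing over all six indices. Let $\Pi$ exchange the third and sixth
indices. Then
\[
 \|\gamma\|^2=36\Tr R^2,\qquad
 \ip\gamma{\Pi\gamma}=4\Sigma,\qquad \Sigma=\sum S_{cx,fy}S_{fx,cy}.
\]
Contracting \eqref{eq:comp} with $S_{ab,cd}$ gives
$4\Tr M^4-2\Sigma=24\Tr M^3=288s$. Therefore
\begin{equation}\label{eq:young}
 \|\gamma\|^2+3\ip\gamma{\Pi\gamma}=36\Tr R^2+24\Tr M^4-1728s .
\end{equation}

The tensor $\gamma$ lies in $\mathrm{Sym}^2\Lambda^3$. This space is the
orthogonal sum of the two $GL(N)$ modules with Young diagrams $(2,2,2)$ and
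$(2,1,1,1,1)$. The sum of all fifteen transpositions of the indices acts on them
by the content of the diagram, which is $-3$ and $-9$ respectively. The six
transpositions within a triple act as $-1$, and the other nine have the same
quadratic form as $\Pi$. So this quadratic form equals $+\frac13$ on the first
module and $-\frac13$ on the second. The left side of \eqref{eq:young} is
therefore twice the squared norm of the $(2,2,2)$ component of $\gamma$.

The tensors $e_{abc}\otimes e_{abc}$ are mutually orthogonal and lie in the
$(2,2,2)$ module, being permutations of its highest weight vector. The projection
of $\gamma$ on their span has squared norm $36G$. Hence \eqref{eq:young} is at
least $72G$.
\end{proof}

\section{Dominance of the Cayley Form}\label{sec:dominance}

The largest eigenvalue of $M_\Phi$ is $3$. We will show that a saddle with
$s\le14$ is a Cayley form if $M$ has an eigenvalue $\lambda\ge3$, and then that
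such an eigenvalue always exists.

\subsection{Saddles with a large eigenvalue}\label{sec:large}

\begin{proposition}\label{prop:large}
If a saddle has $s\le14$ and $M$ has an eigenvalue $\lambda\ge3$, then the saddle
is a Cayley form.
\end{proposition}

\begin{proof}
Rotate a unit eigenvector to the normal form $\omega=\sum_i\theta_i\xi_i$, with
$\theta_1\ge\theta_2\ge\dots\ge0$. Put
\[
 a_i=\theta_i^2,\qquad \sum_ia_i=1,\qquad m=a_1+a_2+a_3+a_4,\qquad \bar m=1-m .
\]
We split $J=\sum_{i<j}x_{ij}\,\xi_i\wedge\xi_j+J_1$, with $J_1$ orthogonal to all
the $\xi_i\wedge\xi_j$, and set $x_{ji}=x_{ij}$ and $x_{ii}=0$. The eigenvalue
equation includes the relations
\begin{equation}\label{eq:eig}
 \sum_jx_{ij}\theta_j=\lambda\theta_i .
\end{equation}
Also $|\omega\wedge\omega|^2=4\sum_{i<j}a_ia_j\le2$. So
$\lambda=\ip J{\omega\wedge\omega}\le\sqrt{2s}<16/3$.

Let $Q=-D_\omega^2-D_{\omega^T\omega}$. By \eqref{eq:rot},
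\begin{equation}\label{eq:Q}
 \ip J{QJ}=12\lambda-2\lambda^2 .
\end{equation}
The operator $Q$ is diagonal on wedge products of the $z_i$ and $\bar z_i$. If
the four factors have $\omega$-eigenvalues $i\eta_1,\dots,i\eta_4$, its
eigenvalue is $(\sum\eta_k)^2-\sum\eta_k^2$. There are three types of product:
\begin{itemize}
\item With four distinct planes, the eigenvalue is at most
$3\sum\eta_k^2\le3m$.
\item With one complete plane $i$ and two other planes $j,k$, it is
$\pm2\theta_j\theta_k-2a_i\le m$.
\item On $\xi_i\wedge\xi_j$ it is $-2a_i-2a_j$.
\end{itemize}
So $3m-Q\ge0$. With $w_{ij}=3m+2a_i+2a_j$, equation \eqref{eq:Q} becomes
\begin{equation}\label{eq:Qsplit}
 3ms-12\lambda+2\lambda^2=\sum_{i<j}w_{ij}x_{ij}^2+\ip{J_1}{(3m-Q)J_1}.
\end{equation}

We bound the first sum by completing squares. Choose $\mu_i=\frac83m$ for
$i\le4$ and $\mu_i=\frac56m$ for $i>4$, and put
$x^0_{ij}=\lambda(\mu_i+\mu_j)\theta_i\theta_j/w_{ij}$. Using \eqref{eq:eig},
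\begin{equation}\label{eq:square}
 \sum_{i<j}w_{ij}x_{ij}^2=\sum_{i<j}w_{ij}(x_{ij}-x^0_{ij})^2
 +\lambda^2\Big[2\sum_i\mu_ia_i
 -\sum_{i<j}(\mu_i+\mu_j)^2\frac{a_ia_j}{w_{ij}}\Big].
\end{equation}
The last sum has three parts, which we estimate by
\begin{align*}
 \sum_{i<j\le4}\frac{a_ia_j}{w_{ij}}
 &\le\frac12\sum_{i\le4}\frac{a_i(m-a_i)}{3m+4a_i}\le\frac{3m}{32},\\
 \sum_{i\le4<j}\frac{a_ia_j}{w_{ij}}
 &\le\bar m\sum_{i\le4}\frac{a_i}{3m+2a_i}\le\frac{2\bar m}{7},
 \qquad\quad
 \sum_{4<i<j}\frac{a_ia_j}{w_{ij}}\le\frac{\bar m^2}{6m}.
\end{align*}
The very first inequality uses the convexity of $1/w$, since $w_{ij}$ is the mean
of $3m+4a_i$ and $3m+4a_j$. Both sums over $i\le4$ are sums of a concave function
of $a_i$, so they are largest at $a_i=m/4$. The bracket in \eqref{eq:square} is
therefore at least
\[
 \tfrac{16}3m^2+\tfrac53m\bar m-\tfrac83m^3-\tfrac72m^2\bar m
 -\tfrac{25}{54}m\bar m^2
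 =m\Big(\frac{5+11m}6+\frac{10}{27}\bar m^2\Big).
\]
Dropping the last term, we obtain
\begin{equation}\label{eq:deficit}
 3m\big(s-F(\lambda,m)\big)\ge\sum_{i<j}w_{ij}(x_{ij}-x^0_{ij})^2
 +\ip{J_1}{(3m-Q)J_1}\ge0,
\end{equation}
where
\[
 F(\lambda,m)=\frac{2\lambda(6-\lambda)}{3m}+\frac{\lambda^2(5+11m)}{18}.
\]
At the two ends of the range of $\lambda$,
\[
 F(3,m)=14+\frac{(1-m)(12-11m)}{2m},\qquad
 F(\tfrac{16}3,m)=\frac{64}{27m}+\frac{128}{81}(5+11m)>20,
\]
the last step by the inequality of arithmetic and geometric means. For fixed $m$,
the function $F$ is either increasing or concave in $\lambda>0$. Hence $F\ge14$
on $[3,\frac{16}3]\times(0,1]$, with equality only at $(3,1)$.

We conclude that $s=14$, $\lambda=3$, $m=1$, $x_{ij}=x^0_{ij}$ and $QJ_1=3J_1$.
By \eqref{eq:Q} we have $\ip J{QJ}=18>0$, so $J_1\neq0$. The eigenvalue $3$
requires $\eta_1=\dots=\eta_4=\pm\frac12$. Thus
$\theta_1=\dots=\theta_4=\frac12$, and
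$J_1=\operatorname{Re}(c\,z_1\wedge z_2\wedge z_3\wedge z_4)$ for some
$c\in\mathbb C$. Now $x^0_{ij}$ equals $1$ for $i<j\le4$ and vanishes otherwise,
so $14=6+8|c|^2$. A rotation of the first plane sets $c=1$, which gives
\eqref{eq:cayley}.
\end{proof}

\subsection{Saddles without a larger eigenvalue}\label{sec:small}

In this subsection we consider saddles with $M\le3$. Let $r_a$ be the eigenvalues
of $R$, and let $r$ be the largest of them. We first show that no fermion can
carry too much weight, and then that the weight cannot be spread too thinly. In
both steps we use weights $w_a\in[0,1]$ and their power sums $p_k=\sum_aw_a^k$.
These obey
\begin{equation}\label{eq:holder}
 p_4\ge p_2^3/p_1^2,\qquad p_6\le p_4,\qquad p_2\le p_1,
\end{equation}
where the first inequality is H\"older's.

\begin{lemma}\label{lem:heavy}
If a saddle has $M\le3$ and $r\ge7$, then $s\ge r+7$.
\end{lemma}

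\begin{proof}
Let $e_0$ be a top eigenvector of $R$, and let $J'$ be the restriction of $J$ to
$e_0^\perp$, so that $|J'|^2=s-r$. Choose the orthonormal basis $e_b$ of
$e_0^\perp$ in such a way that the two-forms $\omega_b=M(e_0\wedge e_b)$ are
mutually orthogonal. Put $k_b=|\omega_b|^2$. By Lemma \ref{lem:ids}(a),
\[
 \sum_bk_b=3r,\qquad \sum_b\ip{\omega_b}{M_{J'}\omega_b}=6r .
\]
By \eqref{eq:lower} we have $M\ge-(r+1)/8\ge-r/7$, and so $(3-M)(M+r/7)\ge0$.
The diagonal entries of $M$ vanish. Taking the expectation value in
$e_0\wedge e_b$ therefore gives $k_b\le3r/7$.

The operator $X=\sum_b\omega_b\omega_b^T$ on $\Lambda^2$ has
$\Tr X^2=\sum k_b^2$, and its diagonal entries are $g_{0cd}$. Only its
off-diagonal entries contribute to $\Tr XM_{J'}=6r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:heavyCS}
 36r^2\le6(s-r)\Big(\sum_bk_b^2-\sum_{c<d}g_{0cd}^2\Big).
\end{equation}
Write $k_b=\frac{3r}7w_b$ and $g_{0cd}=\frac r7y_{cd}$. Then $w_b\in[0,1]$ and
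$p_1=7$. Since $\sum_dg_{0cd}=2k_c$, we also have $\sum_dy_{cd}=6w_c$. The
inequalities
\[
 y_{cd}^2\ge2y_{cd}w_cw_d-w_c^2w_d^2\ge2y_{cd}(w_c+w_d-1)-w_c^2w_d^2
\]
sum to $\sum_{c<d}y_{cd}^2\ge12p_2-42-\frac12(p_2^2-p_4)$. Together with
\eqref{eq:holder}, this gives
\[
 9p_2-\sum_{c<d}y_{cd}^2\le42-\frac{p_2(7-p_2)(42-p_2)}{98}\le42 .
\]
So the bracket in \eqref{eq:heavyCS} is at most $\frac67r^2$, and $s-r\ge7$.
\end{proof}

\begin{lemma}\label{lem:light}
Let a saddle have $M\le3$, and suppose that $\rho\equiv\max(7,r)\le\frac{15}2$.
Put $w_a=r_a/\rho$, $n=p_1=4s/\rho$ and $q=p_2/p_1$. Then $47/(9\rho)\le q\le1$,
and
\begin{equation}\label{eq:light}
 96\rho\,(3q-2)^2\le(9\rho q-47)\,q^3\,(n^2-3nq+2).
\end{equation}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $R$. We multiply \eqref{eq:lower} by the positive
semidefinite operator $M^2(3-M)$ and take the trace. By Lemma \ref{lem:ids}(a)
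we have $\Tr D_RM^2=3\Tr R^2$ and $\Tr D_RM^3=6\Tr R^2$. The result is
\[
 16\Tr M^4\le3\Tr R^2+588s .
\]
Inserting this in Lemma \ref{lem:ids}(c) gives
\begin{equation}\label{eq:Gup}
 G\le\frac{9\Tr R^2-188s}{16}=\frac{\rho n}{16}\,(9\rho q-47).
\end{equation}
In particular $q\ge47/(9\rho)>\frac23$. Since $r_a\le s$, we have $q\le n/4$, and
so $p_2=nq\ge4q^2>\frac23$.

For a lower bound on $G$, note that the $g_{abc}$ are nonnegative, that their sum
over all triples is $4s$, and that their sum over the triples containing $a$ is
$3r_a$. Since $w_aw_bw_c\ge w_a+w_b+w_c-2$,
\[
 \sum_{a<b<c}g_{abc}\,w_aw_bw_c\ge3\rho p_2-8s=\rho n(3q-2)>0 .
\]
On the other hand, by \eqref{eq:holder} and $3p_2>2$,
\[
 \sum_{a<b<c}(w_aw_bw_c)^2=\frac{p_2^3-3p_2p_4+2p_6}6
 \le\frac{p_2^3-(3p_2-2)p_4}6\le\frac{nq^3}6\,(n^2-3nq+2).
\]
Cauchy--Schwarz and \eqref{eq:Gup} now give \eqref{eq:light}.
\end{proof}

We can now finish the proof of \eqref{eq:main}. Let a saddle have $s\le14$ and
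$M\le3$. By Lemma \ref{lem:heavy} we have $r\le7$, so $\rho=7$ and $n\le8$. Then
$n^2-3nq+2\le66-24q$, with equality only for $n=8$, and \eqref{eq:light} implies
\begin{equation}\label{eq:poly}
 112(3q-2)^2-(63q-47)\,q^3\,(11-4q)\le0 .
\end{equation}
In terms of $x=1-q\in[0,1]$, the left side is
\[
 x\,\big[(41-207x+487x^2)+x^3(379-252x)\big].
\]
The quadratic has negative discriminant, so the square bracket is positive. Hence
$q=1$, and then \eqref{eq:light} forces $n=8$.

This means that $s=14$ and that $R$ is $7$ times a projector of rank $8$, so $J$
is a form on $\R^8$. On the $28$ dimensional space $\Lambda^2\R^8$ we have
$-1\le M\le3$ by \eqref{eq:lower}, while
\[
 \Tr(3-M)(M+1)=3\cdot28-6s=0 .
\]
So all the eigenvalues are $3$ or $-1$. As $M$ is traceless, the eigenvalue $3$
occurs, and Proposition \ref{prop:large} applies.

We have shown that every saddle with $s\le14$ is a Cayley form. This proves
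\eqref{eq:main} and its equality case. In particular $\Phi$ is a maximizer, and
$\Phi\circ\Phi=12\Phi$.

\subsection{Stability, uniformly in $N$}\label{sec:stability}

It remains to prove \eqref{eq:stab}. We proceed in three steps.

\medskip\noindent
\emph{Almost optimal saddles are almost Cayley.} Consider a sequence of saddles,
in arbitrary dimensions, with $s\to14$. We claim that their distance to the set
of Cayley forms tends to zero. It is enough to show that $J$ is within $o(1)$ of
a form on $\R^8$, after a rotation. Indeed, by \eqref{eq:prod} any limit point of
these forms has squared norm $14$ and $T=168$, and so it is a Cayley form.
Passing to a subsequence, we may treat two cases separately.

Suppose that $M$ has an eigenvalue $\lambda\ge3$. Eventually $\lambda<16/3$, so
\eqref{eq:deficit} holds. Since $F\to\infty$ uniformly as $m\to0$, we get
$(\lambda,m)\to(3,1)$, and both nonnegative terms in \eqref{eq:deficit} tend to
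zero. The sum of $(x^0_{ij})^2$ over pairs with $j>4$ is $O(\bar m)$, so the
corresponding sum of $x_{ij}^2$ tends to zero. On any wedge product involving a
plane $j>4$, the eigenvalue of $Q$ is at most $2+2\sqrt{3\bar m}$. So the part of
$J_1$ outside the first four planes also tends to zero.

Suppose instead that $M\le3$. Lemma \ref{lem:heavy} gives $\rho\to7$, and hence
$n\to8$. By Lemma \ref{lem:light}, any limit point of $q$ satisfies
\eqref{eq:poly}, so $q\to1$. Thus $\sum w_a\to8$ and $\sum w_a(1-w_a)\to0$. It
follows that the sum of all but the eight largest $r_a$ tends to zero. This sum
bounds the squared norm of the part of $J$ outside the top eight directions.

\medskip\noindent
\emph{The Hessian.} The operator $LY=\Phi\circ Y$ is
$\sum_{P,P'}(M_\Phi)_{P,P'}\,e_P\wedge\iota_{P'}$, where $P,P'$ are pairs in
$\{1,\dots,8\}$ and $\iota$ denotes contraction. On
$\Lambda^k\R^8\otimes\Lambda^{4-k}\R^{N-8}$ it acts on the first factor only. It
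vanishes for $k\le1$, and it equals $M_\Phi$ for $k=2$. It has zero diagonal, so
it is traceless for each $k$. It commutes with the stabilizer $\mathrm{Spin}(7)$,
under which we have the irreducible decompositions \cite{Joyce}
\[
 \Lambda^3\R^8=\mathbf 8\oplus\mathbf{48},\qquad
 \Lambda^4\R^8=\mathbf1\oplus\mathbf7\oplus\mathbf{27}\oplus\mathbf{35}.
\]
Here $\mathbf{35}$ consists of the forms whose duality is opposite to that of
$\Phi$.

The tangent space to the orbit of $\Phi$ is
$\mathbf7\oplus(\mathbf8\otimes\R^{N-8})$. Differentiating
$\Phi\circ\Phi=12\Phi$ along the orbit shows that $L=6$ there. For
$Y\in\mathbf{35}$, the operators $H_Y$ and $H_\Phi$ are supported on opposite
parity sectors of the eight fermions, so $LY=0$. Tracelessness then gives $L=-1$
on $\mathbf{48}$ and $L=-2$ on $\mathbf{27}$. Therefore $L\le3$ on the orthogonal
complement of $\Phi$ and of the tangent space.

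Now write a unit form as $U=\cos\vartheta\,\hat\Phi+\sin\vartheta\,Y$, where
$\hat\Phi$ is a closest point of $\mathcal C$, and $Y$ is a unit vector in this
complement. Using \eqref{eq:main} for $T(Y)$, we find for
$0\le\vartheta\le\frac12$
\begin{equation}\label{eq:local}
 T(U)\le\kappa\Big(\cos^3\vartheta+\tfrac34\cos\vartheta\sin^2\vartheta
 +\sin^3\vartheta\Big)\le\kappa\Big(1-\tfrac15\sin^2\vartheta\Big).
\end{equation}

\medskip\noindent
\emph{Away from the orbit.} By the first step there is a $\delta>0$, independent
of $N$, such that every critical point on the unit sphere with
$\vartheta\ge\frac12$ has $T\le\kappa-\delta$. The maximum of $T$ on the compact
set $\{\vartheta\ge\frac12\}$ is attained either at such a critical point, or at
$\vartheta=\frac12$, where \eqref{eq:local} applies. In both cases it lies below
$\kappa$ by a constant independent of $N$. Together with \eqref{eq:local} this
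proves \eqref{eq:stab}, and completes the proof of Theorem \ref{thm:main}.

\section{The Tail of the $h_3$ Fluctuation}\label{sec:tail}

From now on the couplings are Gaussian. It is convenient to define
\begin{equation}
 \Theta(u)=\max\big\{\sigma\alpha+\kappa a^3\ :\ \alpha,a\ge0,\
 \alpha^2+a^2\le u^2\big\}.
\end{equation}
The right side of \eqref{eq:tail} is $\frac12\Theta^{-1}(t)^2$. For $c\ge1$ we
have $c\,\Theta(u)\le\Theta(cu)\le c^3\Theta(u)$. Also
$\Theta(u)\ge\max(\sigma u,\kappa u^3)\ge\sqrt{\kappa\sigma}\,u^2$, so that
\begin{equation}\label{eq:errors}
 N^2u+Nu^2+u^3/N=o(\Theta(u))\qquad\text{uniformly in }u>0 .
\end{equation}
Define $u$ by $\Prob(T\ge t)=e^{-u^2/2}$. By Chebyshev's inequality,
$u\to\infty$. Our goal is to show that $t\sim\Theta(u)$.

We represent the conditioned couplings as the endpoint of a Brownian motion with
a drift. This representation is due to F\"ollmer \cite{Follmer}, and it was
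applied to nonlinear large deviations by Eldan \cite{Eldan}. We use the following
two facts, in which $W_\tau$, $0\le\tau\le1$, is a standard Brownian motion in
$\Lambda^4$, and $\|b\|^2=\int_0^1|b_\tau|^2d\tau$.
\begin{enumerate}
\item[(F1)] For any adapted process $b$, the law of $W_1+\int_0^1b_\tau d\tau$
has relative entropy at most $\frac12\E\|b\|^2$ with respect to the standard
Gaussian \cite[Proposition 1]{Lehec}.
\item[(F2)] Let $A$ be a set of Gaussian measure $e^{-u^2/2}$. On a suitable
filtered space there are a Brownian motion $W$ and an adapted process $b$, such
that $W_1+\int_0^1b_\tau d\tau$ is a Gaussian conditioned on $A$, and
$\int_0^1b_\tau\cdot dW_\tau+\frac12\|b\|^2=\frac12u^2$ almost surely. This is
\cite[Theorem 2 and its proof]{Lehec}, applied to the density
$e^{u^2/2}1_A$ of the endpoint.
\end{enumerate}
For a random variable, the notation $O(f)$ will mean that its $L^k$ norm is at
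most $C_kf$ for every $k<\infty$, with $C_k$ independent of $N$. We write $o_P$
for convergence to zero in probability.

\subsection{Estimates for typical couplings}

Let $\Gamma_\tau=\nabla T(W_\tau)=3W_\tau\circ W_\tau$. Since $T$ is multilinear,
$\Gamma$ is a martingale with mean zero, and
$T(W_1)=\int_0^1\Gamma_\tau\cdot dW_\tau$. In particular
$\E\|\Gamma\|^2=\sigma^2$.

\begin{lemma}\label{lem:typ}
Uniformly in $\tau$, we have $\|W_\tau\|_*=O(N)$ and $\|\Gamma_\tau\|_*=O(N^2)$.
Moreover,
\begin{equation}\label{eq:conc}
 \|\Gamma\|^2=\sigma^2+O(N^4),\qquad
 \int_0^1\ip{\Gamma_\tau}{\Gamma_1}\,d\tau=\sigma^2+O(N^4).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|U\|_*\le2\max_\omega|\ip U{\omega\wedge\omega}|$, where $\omega$ runs
over a $\frac14$-net of the unit sphere of $\Lambda^2$ with at most
$9^{\binom N2}$ points. Put $\eta=\omega\wedge\omega$, so that $|\eta|^2\le2$.
The variable $\ip{W_1}\eta$ is Gaussian with variance at most $2$, and a union
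bound gives the first estimate.

Next, $\ip{W_1\circ W_1}\eta$ is a quadratic form in $W_1$. Its matrix has the
entries $\pm\eta_{I\oplus I'}$ for $|I\cap I'|=2$, and zeros elsewhere. This
matrix is traceless. Its operator norm is bounded by \eqref{eq:prod}, and its
squared Hilbert--Schmidt norm is $6\binom{N-4}2|\eta|^2$. By the Hanson--Wright
inequality \cite{RV}, the quadratic form exceeds $KN^2$ in absolute value with
probability at most $2e^{-cKN^2}$, for $K\ge1$. A union bound gives the second
estimate. Other values of $\tau$ follow by scaling.

Finally, for $\tau\le\tau'$ the variable $\ip{\Gamma_\tau}{\Gamma_{\tau'}}$ has
mean $\E|\Gamma_\tau|^2$. Its gradients with respect to $W_\tau$ and
$W_{\tau'}-W_\tau$ are sums of the terms $6W_\tau\circ\Gamma_{\tau'}$ and
$6W_{\tau'}\circ\Gamma_\tau$. By \eqref{eq:prod} we have $|\Gamma_\tau|=O(N^3)$,
so these terms are $O(N^4)$. The Gaussian Poincar\'e inequality bounds the
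standard deviation by $CN^4$, and all the $L^k$ norms of a Gaussian polynomial of
degree four are comparable. Integrating over $\tau$ gives \eqref{eq:conc}.
\end{proof}

Put $Z=\sigma^{-1}\int_0^1\Gamma_\tau d\tau$. This is the direction in which the
couplings shift in the Gaussian regime. By the lemma, $|Z|=O(1)$ and
$\|Z\|_*=O(1/N)$. Let $\alpha$ be a random number and $Y$ a random four-form,
both of size $O(u)$. Expanding the cubic and using \eqref{eq:prod}, we get
\begin{equation}\label{eq:expand}
 T(W_1+\alpha Z+Y)=T(W_1)+\ip{\Gamma_1}{\alpha Z+Y}+T(Y)+O(Nu^2+u^3/N).
\end{equation}

\subsection{The lower bound on the probability}

Fix $\eta>0$ and let $u'=\Theta^{-1}((1+\eta)t)$, so that $u'\to\infty$. Choose
$\alpha,a\ge0$ with $\alpha^2+a^2=u'^2$ and
$\sigma\alpha+\kappa a^3=(1+\eta)t$. We take the drift
\[
 b_\tau=\alpha\Gamma_\tau/\sigma+a\hat\Phi,\qquad \hat\Phi=\Phi/\sqrt{14}.
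\]
Since $\E\Gamma_\tau=0$, we have $\E\|b\|^2=u'^2$.

In \eqref{eq:expand}, the term $T(W_1)$ is $O(\sigma)=o(t)$. By \eqref{eq:conc},
$\ip{\Gamma_1}Z=\sigma+O(N)$. Also
$|\ip{\Gamma_1}\Phi|=\frac16|\Tr M_{\Gamma_1}M_\Phi|\le7\|\Gamma_1\|_*=O(N^2)$.
By \eqref{eq:errors}, the endpoint therefore has $T/t\to1+\eta$ in probability.

Let $\nu$ be the law of the endpoint and $A=\{T\ge t\}$, so that $\nu(A)\to1$.
The relative entropy of $\nu$ is at least
$\nu(A)\log(1/\Prob(A))-\log2$. So (F1) gives $u\le(1+o(1))u'$. Letting
$\eta\to0$, we find $\Theta(u)\le(1+o(1))t$.

\subsection{The upper bound on the probability}

Take $W$ and $b$ from (F2), with $A=\{T\ge t\}$. We first check that the energy
of the drift is concentrated. The exponential supermartingale of
$\beta\int b\cdot dW$ has expectation at most $1$, and by (F2) this reads
\[
 \E\exp\Big(-\frac{\beta+\beta^2}2\big(\|b\|^2-u^2\big)\Big)\le e^{\beta^2u^2/2}.
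\]
Choosing $\beta=\pm1/u$ shows that $\|b\|^2=u^2+O(u)$.

We now separate the component of the drift along $\Gamma$. Put
\[
 \alpha=\frac1\sigma\int_0^1\ip{b_\tau}{\Gamma_\tau}\,d\tau,\qquad
 Y=\int_0^1\Big(b_\tau-\frac\alpha\sigma\Gamma_\tau\Big)d\tau .
\]
The conditioned couplings are then
\begin{equation}\label{eq:decomp}
 J=W_1+\alpha Z+Y .
\end{equation}
We have $\alpha=O(u)$, and
$|Y|^2\le\|b\|^2-2\alpha^2+\alpha^2\|\Gamma\|^2/\sigma^2$. By \eqref{eq:conc},
\begin{equation}\label{eq:budget}
 \alpha^2+|Y|^2\le(1+\delta)u^2,\qquad 0\le\delta=O(u^{-1}+N^{-2}).
\end{equation}

Because $\Gamma$ is a martingale and $b$ is adapted,
\[
 \E\ip{\Gamma_1}{\alpha Z+Y}=\int_0^1\E\ip{\Gamma_1}{b_\tau}\,d\tau
 =\int_0^1\E\ip{\Gamma_\tau}{b_\tau}\,d\tau=\sigma\,\E\alpha .
\]
Since $T(J)\ge t$ almost surely, the expectation of \eqref{eq:expand} gives
\begin{equation}\label{eq:mean}
 t\le\E\big[\sigma\alpha+T(Y)\big]+o(\Theta(u)).
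\end{equation}
On the other hand, Theorem \ref{thm:main} and \eqref{eq:budget} give the
pointwise bounds
\begin{equation}\label{eq:chain}
 \sigma\alpha+T(Y)\le\sigma\alpha+\kappa|Y|^3\le(1+\delta)^{3/2}\,\Theta(u).
\end{equation}
Hence $t\le(1+o(1))\Theta(u)$. This completes the proof of \eqref{eq:tail}.

\subsection{The droplet and the density of states}

The bracket in \eqref{eq:tail} equals $t^2f_\zeta(x)/2\sigma^2$, where
\[
 f_\zeta(x)=(1-x)^2+\zeta x^{2/3},\qquad
 \zeta=\frac{\sigma^2}{\kappa^{2/3}t^{4/3}}\sim\zeta_c\Big(\frac{t_c}t\Big)^{4/3},
 \qquad \zeta_c=3\cdot2^{-4/3}.
\]
For $x>0$, we have $f_\zeta(x)<f_\zeta(0)$ exactly when $\zeta<x^{1/3}(2-x)$. The
maximum of the right side is $\zeta_c$, attained at $x=\frac12$. So for
$\zeta>\zeta_c$ the unique minimizer on $[0,\infty)$ is $0$. For $\zeta<\zeta_c$
it is the larger root of $3x^{1/3}(1-x)=\zeta$. This gives the value of $x_*$
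stated in Theorem \ref{thm:tail}.

We now know that $\Theta(u)\sim t$. By \eqref{eq:mean}, each of the two
nonnegative gaps in \eqref{eq:chain} has expectation $o(t)$. Put
$x=\kappa|Y|^3/t$. The second gap gives $\sigma\alpha/t=1-x+o_P(1)$. Dividing
\eqref{eq:budget} by $t^2/\sigma^2$, we obtain
$f_\zeta(x)\le\min f_\zeta+o_P(1)$. It follows that $x\to x_*$ in probability.
This includes the case $\zeta\to\infty$, because $\min f_\zeta\le1$.

The first gap gives $\kappa|Y|^3-T(Y)=o_P(t)$. By \eqref{eq:stab},
\[
 \dist(Y,|Y|\mathcal C)^3\le2|Y|\dist(Y,|Y|\mathcal C)^2
 \le\frac2c\big(\kappa|Y|^3-T(Y)\big)=o_P(t).
\]
So there is a random Cayley form $\Phi'$ with
\begin{equation}\label{eq:Y}
 \Big|Y-\Big(\frac{x_*t}{168}\Big)^{1/3}\Phi'\Big|=o_P(t^{1/3}).
\end{equation}
The other two terms of \eqref{eq:decomp} satisfy
$\|W_1+\alpha Z\|_*=O(N+u/N)$. This is $o(t^{1/3})$, because $t/N^3\to\infty$ and
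$\kappa u^3\le\Theta(u)$. We have proved \eqref{eq:droplet}, and with it Theorem
\ref{thm:tail}.

\begin{proof}[Proof of Corollary \ref{cor:dos}]
Take $t=y\epsilon^{-3/2}$. Then $x_*=1$ and $u^2\sim(t/\kappa)^{2/3}$, which is
the first statement, since $\kappa^2=72/7$. In this regime $|Y|^2$ exhausts the
right side of \eqref{eq:budget}, so $\alpha=o_P(\epsilon^{-1/2})$. By
\eqref{eq:Y},
\[
 \big|\sqrt\epsilon\,J-\sqrt\epsilon\,W_1-d\,\Phi'\big|=o_P(1).
\]
Let $W'$ be the restriction of $W_1$ to the orthogonal complement of the eight
directions of $\Phi'$. In a basis adapted to these directions,
\[
 |W_1-W'|^2\le\frac13\sum_{a\le8}\sum_b|M_{W_1}(e_a\wedge e_b)|^2
 \le\frac83N\|W_1\|_*^2=O(N^3)=o(1/\epsilon).
\]
By the Hoffman--Wielandt inequality, the quadratic Wasserstein distance between
the densities of states of $H_U$ and $H_{U'}$ is at most $|U-U'|$. Since $W_1$ is
a standard Gaussian, the density of states of $\sqrt\epsilon\,H_{W_1}$ converges
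to $\rho_0$ \cite{FTW1}. So does that of $\sqrt\epsilon\,H_{W'}$. For the same
reason we may replace $H$ by $\sqrt\epsilon\,H_{W'}+d\,H_{\Phi'}$. These two
terms act on different tensor factors, so their densities of states convolve.
\end{proof}

\subsection{Multi-trace correlators}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Define $t(u)$ by $\Prob(T\ge t(u))=e^{-u^2/2}$. Applying \eqref{eq:tail} at
$(1\pm\eta)\Theta(u)$ shows that $t(u)\sim\Theta(u)$ along every sequence
$u\to\infty$, and hence uniformly in $u\ge\sqrt V/2$. Put
\[
 \mathcal M=\max_{u\ge0}\Theta(u)e^{-u^2/2V}.
\]
The maximum is attained at some $u\ge\sqrt V$, because $\Theta(u)/u$ is
nondecreasing. Markov's inequality at this $u$ gives
$\langle T^V\rangle^{1/V}\ge(1-o(1))\mathcal M$.

For the other direction, the symmetry of $T$ gives
\[
 \langle T^V\rangle=2\int_{t(u)>0}t(u)^V\,u\,e^{-u^2/2}\,du .
\]
Fix $\eta>0$ and let $N$ be large. For $u\le\sqrt V/2$ we have
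$t(u)\le\frac12(1+\eta)\Theta(\sqrt V)\le(1+\eta)\mathcal M$. For larger $u$,
\[
 t(u)\le(1+\eta)^4\,\Theta\Big(\frac u{1+\eta}\Big)
 \le(1+\eta)^4\mathcal M\exp\Big(\frac{u^2}{2V(1+\eta)^2}\Big).
\]
Thus $\langle T^V\rangle\le C_\eta(1+\eta)^{4V}\mathcal M^V$, and so
$\langle T^V\rangle^{1/V}\sim\mathcal M$. We divide by
$((V-1)!!\,\sigma^V)^{1/V}\sim\sigma\sqrt{V/e}$ and rescale $\alpha$ and $a$ by
$\sqrt V$. This gives \eqref{eq:moments}.

To locate the transition, put $\tilde v=2\kappa v/\sqrt3$. At $a=0$ the maximum
over $\alpha$ is $1$. A maximizer with $a>0$ is a stationary point, and these are
given by
\[
 \alpha^2=1-x,\qquad a^2=3x,\qquad 27\,\tilde v^2\,x(1-x)=1 .
\]
The value at such a point is $e^{-x}/\sqrt{1-x}$, which exceeds $1$ exactly when
$x>x_0$. Since $x_0>\frac12$, a stationary point with $x>x_0$ exists exactly when
$v>v_c$.
\end{proof}

\section{Discussion}\label{sec:discussion}

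We have found the range of the fluctuation parameter $h_3$ in the quartic model,
and the realizations that populate its tail. The $O(N)$ invariant ensemble
singles out no fermions. Nevertheless, once it is conditioned on a third moment
above $24\cdot14^{1/4}N^{-3/2}$ by a fixed factor, it selects eight of them and
equips them with a $\mathrm{Spin}(7)$ structure. The threshold tends to zero with
$N$, so an asymmetry that is invisible in the limiting density of states is
already enough.

This does not conflict with the effective Hamiltonian of \cite{BBNR}, which is
designed to reproduce correlators with a fixed number of traces. It does show
that the light operator is not what condenses when the number of traces is of
order $N^3$. A description of the couplings that extends to this regime has to
contain the droplet as well.

Several questions remain open. Our tail estimates have leading logarithmic
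accuracy, and we have not described the conditioned ensemble in the window
$t\sim t_c$, where the two mechanisms have the same cost. We have also treated
only the quartic model. For interactions of length $p=8,12,\dots$ the skewness is
again bounded by hypercontractivity, but we do not know its supremum, or whether
it is attained on finitely many fermions. It would be interesting to learn
whether other exceptional structures appear there, or in the tails of the higher
fluctuation parameters of the quartic model.

\end{document}
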